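\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title[Blocking in a Network with Two Levels of Service]{Sharp Blocking Asymptotics for a Network with Two Levels of Service and Several Specialized Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a saturated call center, $N$ first-level operators detect urgent calls and hand them to one of $d$ specialized pools. An operator is blocked as long as the required pool is full. For one pool and exponential services, B{\oe}uf and Robert proved a phase transition on the fluid scale and on bounded time intervals. Here $d$ is any fixed integer and the durations have arbitrary bounded densities decaying like $x^{-a}$ or faster, for some $a>3$. It is shown that the long-run blocking probability vanishes if and only if every pool exceeds its critical size by an amount large compared with $\sqrt N$. In that case an asymptotic equivalent of this probability is obtained, with a rate for the relative error, provided that the pools have size $O(N)$ and stay a margin of order $N$ below the largest possible load. For fixed capacity ratios in this range, and initial states with few long tasks, the exponential order of the blocking-free period is also identified. With one pool, a symmetry gives the corresponding results in overload, and the formulas are explicit in the exponential model.
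\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The emergency call center of the Paris area, as described by B{\oe}uf and Robert~\cite{BR}, has two levels. Operators of the first level dispose of non-urgent calls and pass the urgent ones to policemen or firemen. An urgent caller is never put on hold alone, so a shortage of specialists immobilizes operators of the first level. The designer has to know how many specialists make this event as rare as some prescribed target.

Reference~\cite{BR} finds the critical number of specialists per first-level operator, for exponential services and a single pool of specialists. It does not give the safety margin needed above this number, nor the blocking probability achieved by a given margin. The present paper answers these two questions, for general durations and for several pools sharing the first level.

\subsection*{A Queueing Description of the System}
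Calls are always waiting at the entrance.
\begin{enumerate}
\item The first level has $N$ operators. A \emph{search} is the period from the release of an operator to the moment when this operator has an urgent call ready for transfer. It lasts $x$ and ends with a call of type $i\in\{1,\ldots,d\}$ with probability $f_i(x)\diff x$. We set $p_i=\int f_i>0$, $f=\sum_i f_i$ and $1/\lambda=\int xf(x)\diff x$.
\item Pool $i$ of the second level has $C_i\geq 1$ servers and serves calls of type $i$. Its service times have density $g_i$.
\item A ready call is transferred as soon as its pool has an idle server, in order of readiness within each type. Until then its operator is \emph{blocked}. A transfer starts a service and a new search, independent of each other and of the past.
\end{enumerate}
It is assumed throughout that, for some $\delta>0$,
\begin{equation}\label{tail}
\sup_{x\geq 0}\,(1+x)^{3+2\delta}\big(f_i(x)+g_i(x)\big)<+\infty,\qquad 1\leq i\leq d.
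\end{equation}
Phase-type, lognormal and uniform distributions satisfy this condition. At time $t$, $Y_i(t)$ operators are blocked by pool $i$ and $Z_i(t)$ servers of this pool are idle. We write $Y=\sum_iY_i$ and
\[
r_i=\lambda p_i\int xg_i(x)\diff x,\qquad \gamma_i=C_i-r_iN,\qquad \gamma=\min_i\gamma_i,\qquad \beta=\frac{\gamma}{\sqrt N}.
\]

The model of~\cite{BR}, called here the \emph{exponential model}, has $d=1$. A call is urgent with probability $p>0$. The first level serves urgent and non-urgent calls at rates $\mu_{01}$ and $\mu_{11}$, and the second level serves at rate $\mu_{02}$. A search consists of a geometric number of non-urgent calls followed by an urgent one, so that~\eqref{tail} holds and $r_1$ is the threshold of~\cite{BR},
\[
r_c=\frac{p}{\mu_{02}}\Big/\Big(\frac{p}{\mu_{01}}+\frac{1-p}{\mu_{11}}\Big).
\]

\subsection*{Literature}
\subsubsection*{Deterministic Modeling}
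The congestion phases of the call center were computed with timed Petri nets by Allamigeon et al.~\cite{ABG15}. Following Cohen et al.~\cite{CGQ}, Allamigeon et al.~\cite{ABG21,ABG22} read the counters of such nets as value functions of semi-Markov decision problems, and obtain throughputs and transience bounds. Section~\ref{sec:renewal} borrows this point of view, with random durations and with noise.

\subsubsection*{Queueing Models of Blocking Phenomena}
The closest work is~\cite{BR}. Its Theorems~1 and~2 concern the exponential model with $C_1/N\to r\neq r_c$. On any bounded interval after some fixed time, with probability tending to $1$, no operator is blocked if $r>r_c$ and no second-level server is idle if $r<r_c$. The fluid limits are then identified. We know of no sharper published result for this network. Zychlinski et al.~\cite{ZMM} derive fluid limits for many-server tandems with blocking and time-varying input.

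\subsubsection*{Many-Server Queues}
For a single station with exogenous input, square-root staffing is the subject of Halfin and Whitt~\cite{HW}. Goldberg~\cite{Goldberg} bounds the delay probability of the $GI/GI/n$ queue in their regime by a Gaussian function of the margin. Blanchet and Lam~\cite{BL} obtain logarithmic asymptotics for loss systems through the infinite-server queue. Representations by a convolution equation and a centered noise appear in Reed~\cite{Reed}. The long-time behavior of fluid models with general services is studied in~\cite{KR,LZ,AKKR}. These results do not cover our network, where the input of each pool is slowed down by the congestion of all the pools.

\subsection*{Contributions}
Consider one operator who is never blocked, in equilibrium. Let $\xi_i$ be the number of calls of type $i$ from this operator that are in service, which is the size of a $GI/GI/\infty$ queue. Its mean is $r_i$. Its essential supremum $\bar r_i$ is infinite whenever $g_i$ has unbounded support. Let $\Sigma_i$ be a sum of $N$ independent copies of $\xi_i$, and
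\[
\Lambda_i(u)=\log\E e^{u\xi_i},\qquad I_i(x)=\sup_{u\in\R}\big(ux-\Lambda_i(u)\big).
\]
Under Condition~\eqref{tail}, the following results are proved.
\begin{enumerate}
\item \emph{Width of the transition.} If $\gamma\geq0$, then $Y_i-Z_i$ has Gaussian concentration of order $\sqrt N$ around $-\gamma_i$, uniformly in time, up to a decaying term due to the initial state (Theorem~\ref{th:conc}). This includes the critical case. The long-run blocking probability tends to $0$ if and only if $\beta\to+\infty$ (Theorem~\ref{th:staff}).
\item \emph{Blocking probability.} If $\beta$ is large and $C_i/N\leq r_i'$ for fixed $r_i'<\bar r_i$, then, from any initial state, every limit point of $\P(Y(t)>0)$ as $t\to\infty$ is
\begin{equation}\label{main}
\big(1+O(\beta^{-1/2})\big)\sum_{i=1}^d\P(\Sigma_i>C_i).
\end{equation}
See Theorem~\ref{th:sharp}, which also gives the mean number of blocked operators.
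\item \emph{Time without blocking.} If $C_i/N\to r_i'\in(r_i,\bar r_i)$ and the initial state has few long tasks, then the blocking-free period that follows some fixed time lasts $\exp(N\min_iI_i(r_i')+o(N))$ (Theorem~\ref{th:time}).
\item \emph{Overload.} For $d=1$, each statement has a mirror image for idle servers. In the exponential model, $e^{\Lambda_1}$ is a confluent hypergeometric function and the mirror image of $\Sigma_1$ is a Poisson variable (Corollaries~\ref{cor:dual} and~\ref{cor:exp}).
\end{enumerate}
We do not compute the limit of the blocking probability for bounded $\beta$, nor describe the overloaded regime for $d\geq2$. The constants in the error terms rely on a compactness argument and are not explicit.

\subsubsection*{A Heuristic Picture}
Without blocking, the operators are independent and pool $i$ holds $\Sigma_i$ calls. An excursion of this quantity above $C_i$ has height of order $\sqrt N/\beta$ and duration of order $\beta^{-2}$. The total delay imposed on operators is then of order $\sqrt N/\beta^3$, too small to alter the excursion. This suggests~\eqref{main}, unless blocking can sustain itself.

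\subsubsection*{Mathematical Aspects}
The difficulty is to exclude this last possibility with an error smaller than a probability that may be exponentially small. Delaying an operator postpones both a service and a search, so it can either raise or lower the future load of a pool.

We use two tools. The first is a pathwise stability bound, uniform in the capacities. It is deduced from a Liouville property by a blow-up argument, a method familiar from elliptic equations~\cite{Simon}. The second is an interpolation between the network and $N$ independent operators, in the manner of Lindeberg's replacement method. The interpolation carries an exponential martingale in which the whole effect of blocking is bounded by one weighted integral of $Y$. Section~\ref{sec:model} sets up the model, Section~\ref{sec:aux} develops the two tools, and Section~\ref{sec:asym} proves the theorems.

\section{The Stochastic Model}\label{sec:model}
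\subsection*{Notations}
The letters $c,c'$ denote positive finite constants which may change from line to line. They depend on the densities, on $\delta$ and on parameters declared fixed. They never depend on $N$, the $C_i$, time or the initial state. We write $x\asymp y$ for $c'y\leq x\leq cy$.

The densities, their tails $\bar F_i(x)=\int_x^\infty f_i$, $\bar F=\sum_i\bar F_i$, $\bar G_i(x)=\int_x^\infty g_i$, and the function
\[
\kappa(x)=(1+x)^{-1-\delta}
\]
are all set to $0$ for $x<0$. One has $\kappa*\kappa\leq c\kappa$, and $\kappa(x)\kappa(y)\leq\kappa(x+y)$ for $x,y\geq0$.

We put $\E^*[X(t)]=\limsup_{t\to\infty}\E[X(t)]$, all other parameters being held fixed, and define $\P^*$ in the same way. When $\E^*$ is moved inside an integral, this is Fatou's lemma for an integrand that is bounded for fixed $N$.

\subsection*{Construction and Filtration}
The initial state is deterministic; a random one is handled by conditioning. It consists of a list $\cP_0$ of $N$ pairs $(a,l)$, giving for each operator the time $a\geq0$ at which the next urgent call is ready and its type $l$, and of the time at which each second-level server is first free. For $t\in\R$, let $H_i(t)$ be the number of pairs of type $i$ in $\cP_0$ with $a>t$, let $H'_i(t)$ be the number of servers of pool $i$ first free after $t$, and let $H=\sum_i(H_i+H_i')$. Thus $H=N+\sum_iC_i$ on $(-\infty,0)$, and $H(t)=0$ for large $t$.

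Transfers are numbered in chronological order. Suppose that $k-1$ of them have been made, with current list $\cP_{k-1}$. For each pool, take the later of the earliest ready time of its type and the earliest free time of its servers. The smallest of these $d$ values is the time $t_k$ of the $k$th transfer, ties being broken by a fixed rule. Let $(a_k,i_k)$ be the pair concerned. Draw independently a search duration and type $(S_k,B_k)$ from $(f_i)$, and a service time $T_k$ from $g_{i_k}$. The list $\cP_k$ is obtained by replacing $(a_k,i_k)$ with $(t_k+S_k,B_k)$, and the server is next free at $t_k+T_k$.

Let $\cG_k=\sigma(S_n,B_n,T_n:n\leq k)$. The triple $(a_k,i_k,t_k)$ is $\cG_{k-1}$-measurable. The number $K(t)$ of transfers up to time $t$ is therefore a $(\cG_k)$-stopping time, and we put $\cF_t=\cG_{K(t)}$.

At most $N$ searches are in progress at once, hence
\[
\sum_{k:\,s<t_k\leq s+1}S_k\wedge1\leq2N.
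\]
It follows that $t_k\to\infty$, and every ready call is eventually transferred. For $y>0$, let $\eta(y)=-\log\E e^{-y(S_1\wedge1)}$, which tends to infinity with $y$. Optional stopping for the positive martingale $\exp(\eta(y)k-y\sum_{n\leq k}S_n\wedge1)$, followed by Jensen's inequality, gives for any fixed $\eta_0$
\begin{equation}\label{count}
\E\big[e^{\eta(K(s+1)-K(s))}\,\big|\,\cF_s\big]\leq e^{c\eta N},\qquad 0\leq\eta\leq\eta_0,\ s\in\R.
\end{equation}
The same argument, with $N=1$, applies to a renewal process with density $f$.

\subsection*{Evolution Equations}
Set $Y_i=Z_i=0$ at negative times and $Q_i=C_i+Y_i-Z_i$. For all $t\in\R$ we have $\min(Y_i,Z_i)=0$, $Y_i=(Q_i-C_i)^+$ and
\begin{equation}\label{YQ}
Y(t)=\sum_k\ind{a_k\leq t<t_k},\qquad Q_i(t)=H_i'(t)+\sum_k\ind{i_k=i,\ a_k\leq t<t_k+T_k}.
\end{equation}
For $x\geq0$, define
\begin{align*}
D_k^{1,i}(x)&=\bar F_i(x)-\ind{S_k>x,\,B_k=i},\\
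D_k^{2,i}(x)&=\ind{i_k=i}\big(\bar G_i(x)-\ind{T_k>x}\big),\\
D_k^{3,i}(x)&=\bar G_i(x)\big(p_i-\ind{B_k=i}\big),
\end{align*}
and let $M^{n,i}(t)=\sum_{k\leq K(t)}D_k^{n,i}(t-t_k)$ and $M=\sum_{n,i}|M^{n,i}|$.

Let $K_i(t)$ count the transfers to pool $i$ up to $t$, let $N_i$ be the number of pairs of type $i$ in $\cP_0$, and let $W_i(t)=\sum_{k\leq K(t)}(\ind{B_k=i}-p_i)$. Counting completed searches and services gives
\begin{align*}
Y_i&=N_i-H_i+W_i+f_i*K-K_i+M^{1,i},\\
Z_i&=C_i-H_i'+g_i*K_i-K_i+M^{2,i}.
\end{align*}
The fluctuations of $W_i$ grow with time, so we absorb them in the unknown function. Define $U=(U_i)$ by
\[
p_iU_i(t)=K_i(t)-W_i(t)-N_i-\lambda N\Big(p_it-\int xf_i(x)\diff x\Big).
\]
Since $\sum_iW_i=0$, the average $\bar U=\sum_ip_iU_i$ equals $K(t)-\lambda Nt$. Since $g_i*W_i-W_i=M^{3,i}$, we obtain on $\R$
\begin{equation}\label{evol}
\begin{cases}
Y_i=f_i*\bar U-p_iU_i+M^{1,i}-H_i,\\
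Z_i=\gamma_i+p_i\,(g_i*U_i-U_i)+M^{2,i}+M^{3,i}-H_i'.
\end{cases}
\end{equation}

For integers $0\leq L<L'\leq\infty$, let $M_{[L,L')}(t)$ be defined as $M(t)$, keeping only the transfers with $t-t_k\in[L,L')$.

\begin{proposition}\label{pr:noise}
For fixed $u_0$, and all $0\leq u\leq u_0$ and $t\in\R$,
\[
\E\big[e^{uM_{[L,L')}(t)}\,\big|\,\cF_{t-L'}\big]\leq2\exp\Big(\frac{cNu^2}{1+L}\Big),
\]
where $\cF_{-\infty}$ is trivial.
\end{proposition}
\begin{proof}
Let $X$ be one of the $3d$ restricted sums. Given $\cG_{k-1}$, its $k$th term is centered, is bounded by $1$ and has variance at most $c(1+t-t_k)^{-2}$. The sum of these variances is at most $c\Theta$, with
\[
\Theta=\sum_{L\leq j<L'}(1+j)^{-2}\big(K(t-j)-K(t-j-1)\big).
\]
For $v$ in a fixed bounded interval, the exponential supermartingale gives $\E[\exp(2vX-cv^2\Theta)\,|\,\cF_{t-L'}]\leq1$. By the Cauchy--Schwarz inequality,
\[
\E[e^{vX}\,|\,\cF_{t-L'}]^2\leq\E[e^{cv^2\Theta}\,|\,\cF_{t-L'}].
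\]
The weights in $\Theta$ add up to at most $2/(1+L)$. Jensen's inequality and~\eqref{count} bound the right-hand side by $\exp(cNv^2/(1+L))$. Take $v=\pm3du$ and combine the $3d$ sums with H\"older's inequality.
\end{proof}

\section{Analysis of Auxiliary Processes}\label{sec:aux}
\subsection{A Nonlinear Renewal Equation}\label{sec:renewal}
For $b\in[0,+\infty]^d$ and a Borel function $U:(-\infty,0]\to\R^d$, let $\bar U=\sum_ip_iU_i$ and
\begin{align*}
(\Phi U)_i&=\min\big(p_i^{-1}f_i*\bar U,\ b_i+g_i*U_i\big),\\
\omega_U(t)&=\max_{i,j}\sup_{0\leq x\leq1}|U_i(t)-U_j(t-x)|.
\end{align*}
Without noise, \eqref{evol} and $\min(Y_i,Z_i)=0$ would read $U=\Phi U$.

We use the Tauberian theorem of Wiener and Pitt~\cite[Chapter~II]{Korevaar}. If $h$ is a probability density whose Fourier transform has no real zero, if $V$ is bounded and uniformly continuous, and if $h*V\to\ell$ at $-\infty$, then $V\to\ell$ at $-\infty$.

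\begin{proposition}\label{pr:liouville}
If $U$ is continuous, $\omega_U$ is bounded and $U=\Phi U$, then all the $U_i$ are equal to the same constant.
\end{proposition}
\begin{proof}
The equation implies $\bar U\leq f*\bar U$. The function $V=\lambda\bar F*\bar U$ has derivative $\lambda(\bar U-f*\bar U)$, so it is non-increasing. The differences $V-U_i$ are bounded, because $\omega_U$ is bounded and $f$ has a second moment. Hence the non-increasing function
\[
v(t)=\min_i\inf_{s\leq t}U_i(s)
\]
is finite, and $v-V$ is bounded.

Choose $x_0>0$ such that each of the densities $f_i/p_i$ and $g_i$ gives mass at most $1/2$ to $[0,x_0]$. As $b_i\geq0$, the equation yields $U_i(s)\geq(v(t)+v(t-x_0))/2$ for $s\leq t$. Thus $v(t)\geq v(t-x_0)$, and $v$ is constant. It follows that $V$ and $U$ are bounded, and then $U=\Phi U$ is uniformly continuous.

The monotone function $V$ has a finite limit $\ell$ at $-\infty$. The Fourier transform of $\lambda\bar F$ has no zero, since that of $f$ equals $1$ only at the origin. Therefore $\bar U\to\ell$ at $-\infty$. The non-negative functions $f_i*\bar U-p_iU_i$ have sum $f*\bar U-\bar U$, which tends to $0$. So every $U_i$ tends to $\ell$, and $v=\ell$. Finally $\bar U\leq f^{*n}*\bar U\to\ell$ as $n\to\infty$. Together with $U_i\geq\ell$, this gives $U_i\equiv\ell$.
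\end{proof}

\begin{proposition}\label{pr:stab}
There is a constant $c$ such that, for all $b\in[0,+\infty)^d$ and all $U$ with $\omega_U$ bounded,
\[
\sup_{x\geq0}\kappa(x)\,\omega_U(-x)\leq c\,\sup_{x\geq0}\kappa(x)\,|U-\Phi U|(-x).
\]
\end{proposition}
\begin{proof}
Let $w_n(t)=(1+|t|/n)^{1+\delta}$. For fixed $n$, the weights $1/w_n(-x)$ and $\kappa(x)$ are comparable. If the proposition is false, there are thus $b^n$ and $U^n$, for each $n\geq1$, with
\[
\sup\frac{\omega_{U^n}}{w_n}>n\sup\frac{|U^n-\Phi U^n|}{w_n}.
\]
Choose $s_n\leq 0$ at which $\omega_{U^n}/w_n$ is at least half of its supremum. Move the origin of time to $s_n$, subtract $U^n_1(s_n)$ from all coordinates, and divide $U^n$ and $b^n$ by $\omega_{U^n}(s_n)$. Since $w_n(s+t)\leq w_n(s)w_n(t)$, the new functions satisfy
\[
U_1^n(0)=0,\qquad\omega_{U^n}(0)=1,\qquad\omega_{U^n}\leq2w_n,\qquad|U^n-\Phi U^n|\leq2w_n/n.
\]
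In particular $|U^n(t)|\leq c(1+|t|)^{2+\delta}$.

By~\eqref{tail}, the densities belong to $L^1((1+|x|)^{2+\delta}\diff x)$, where translations are continuous. The functions $f_i*\bar U^n$ and $g_i*U_i^n$ are therefore locally bounded and equicontinuous. Along a subsequence they converge locally uniformly, and $b^n\to b\in[0,+\infty]^d$. Then $U^n$ converges locally uniformly to a continuous function $U$, and $U=\Phi U$ by dominated convergence. Since $w_n\to1$, we have $\omega_U\leq2$ and $\omega_U(0)=1$. This contradicts Proposition~\ref{pr:liouville}.
\end{proof}

Let $\rho$ be the probability measure proportional to the sum of the Dirac mass at $0$ and $\kappa(x)\diff x$, and let $\gamma^-=\max(-\gamma,0)$.

\begin{corollary}\label{cor:path}
There is a constant $c_0$ such that, almost surely, for all $i$ and $t$,
\[
|Q_i(t)-r_iN|\leq c_0\big(\gamma^-+\rho*(M+H)(t)\big).
\]
\end{corollary}
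\begin{proof}
Let $m=\gamma^-+M+H$, take $b_i=\gamma_i^+/p_i$, and let $U$ be as in~\eqref{evol}. The identity $\min(Y_i,Z_i)=0$ gives $|U-\Phi U|\leq cm$. The function $\tilde U=\Phi U$ then satisfies $|\tilde U-\Phi\tilde U|\leq c\,\kappa*m$. On $(-\infty,t]$, $m$ and $\omega_U$ are bounded, all the $U_i$ having slope $-\lambda N$ at negative times. So $\omega_{\tilde U}$ is bounded there too.

Since $\kappa(x)\,(\kappa*m)(t-x)\leq\kappa*m(t)$, Proposition~\ref{pr:stab} with origin $t$ shows that
\[
|\tilde U_j(t-x)-\tilde U_1(t)|\leq c(1+x)^{2+\delta}\,\kappa*m(t),\qquad x\geq0,\ 1\leq j\leq d.
\]
Integrating against the densities and using $|U-\tilde U|\leq cm$, we find
\[
|f_i*\bar U-p_i\,g_i*U_i|(t)\leq c\,\kappa*m(t).
\]
By~\eqref{evol}, $Q_i-r_iN=\gamma_i+Y_i-Z_i$ differs from $f_i*\bar U-p_i\,g_i*U_i$ by at most $m$.
\end{proof}

\subsection{An Operator without Blocking}
Consider a single operator with unlimited pools, who transfers a call of type $l$ at time $0$. Let $\zeta^l_i(x)$ be the number of calls of type $i$ in service at time $x$, this first call included, with $\zeta^l(x)=0$ for $x<0$. Let $(\xi(x),x\in\R)$ be the same process built on the stationary version of the marked renewal process of transfers. Thus $\xi_i(0)$ has the law of $\xi_i$.

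Given pools $i,j$, a lag $\tau\geq0$ and non-zero complex numbers $z_1,z_2$, let
\[
\phi_l(x)=\E\Big[z_1^{\zeta_i^l(x)}z_2^{\zeta_j^l(x-\tau)}\Big],\qquad
\phi_l^\circ(x)=\phi_l(x)\,z_1^{-\ind{l=i,\,x\geq0}}z_2^{-\ind{l=j,\,x\geq\tau}}.
\]
The second function is the first with its jumps removed.

We use Gelfand's weighted form of the Paley--Wiener theorem~\cite[Chapter~4]{GLS}, hats denoting Laplace transforms. If $v\in L^1(\R_+,(1+x)^{1+\delta}\diff x)$ and $1+\hat v$ has no zero in the closed right half-plane, then $1/(1+\hat v)=1+\hat h$ for some $h$ in the same space.

\begin{proposition}\label{pr:reg}
Fix $z_0>1$. Uniformly in $\tau\geq0$ and $1\leq|z_1|,|z_2|\leq z_0$, one has $|\phi_l|\leq c$, and $\phi^\circ_l$ is Lipschitz with
\begin{equation}\label{deriv}
|(\phi_l^\circ)'(x)|\leq c\,\big(|z_1-1|+|z_2-1|\big)\big(\kappa(x)+\kappa(x-\tau)\big).
\end{equation}
For each $\tau$, $\phi_l(x)\to\E\big[z_1^{\xi_i(0)}z_2^{\xi_j(-\tau)}\big]$ as $x\to\infty$. Moreover, for $0\leq x'\leq x$ and $n\geq0$,
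\begin{equation}\label{tails}
\big|\P(\zeta^l_i(x)>n)-\P(\zeta^l_i(x')>n)\big|\leq cz_0^{-n}\int_{x'}^x\kappa(y)\diff y.
\end{equation}
\end{proposition}
\begin{proof}
Put $\eps=|z_1-1|+|z_2-1|$ and $\kappa_\tau=\kappa+\kappa(\cdot-\tau)$. Separating the first call from the others,
\[
\phi_l=\pi_l\chi,\qquad\chi=\sum_lf_l*\phi_l,\qquad
\pi_l(x)=\E\Big[z_1^{\ind{l=i,\,0\leq x<T}}z_2^{\ind{l=j,\,0\leq x-\tau<T}}\Big],
\]
where $T$ has density $g_l$. The function $\pi_l$ is multiplied by $z_1$ at $0$ if $l=i$, and by $z_2$ at $\tau$ if $l=j$. It is absolutely continuous between these points, and $|\pi_l-1|+|\pi_l'|\leq c\eps\kappa_\tau$.

We also have $\chi(x)=\E\prod_{n\geq1}\pi_{B_n}(x-\sigma_n)$, with $\sigma_n=S_1+\cdots+S_n$. Hence $|\chi(x)|\leq\E\exp(c\sum_n\kappa_\tau(x-\sigma_n))\leq c$, by Jensen's inequality and~\eqref{count} with $N=1$. If $[0,x]$ contains $n$ of the points $\sigma_k$, the product has variation at most $nc^n$ on $[0,x]$, and this bound is integrable. So $\chi$ and the $\phi_l$ have locally bounded variation. As the $f_l$ are bounded, $\chi=\sum_l f_l*\phi_l$ is locally Lipschitz.

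With $\psi_l=(\pi_l-1)\chi$, the function $\chi-1$ vanishes on $(-\infty,0]$ and solves
\[
\chi-1=f*(\chi-1)+\sum_lf_l*\psi_l.
\]
Take $v=\bar F-f$. Then $1+\hat v(s)=(1-\hat f(s))(1+s)/s$, with value $1/\lambda$ at $0$, has no zero for $\mathrm{Re}\,s\geq0$. Let $h$ be given by Gelfand's theorem and $h_l=f_l+h*f_l$, so that $|h_l|\leq c\kappa$. Comparing Laplace transforms,
\[
\chi(x)-1=\sum_l\Big(h_l*\psi_l(x)+\int_0^xh_l*\psi_l(y)\diff y\Big).
\]
We differentiate, using $\mathrm{d}\psi_l=\chi\diff\pi_l+(\pi_l-1)\chi'\diff x$, and get
\[
|\chi'(x)|\leq c\eps\kappa_\tau(x)+c\eps\int_0^x\kappa(x-y)\kappa_\tau(y)|\chi'(y)|\diff y.
\]
Since $\kappa\leq1$ and $\int\kappa_\tau\leq c$, Gronwall's lemma gives $|\chi'|\leq c$. Inserting this in the right-hand side gives $|\chi'|\leq c\eps\kappa_\tau$, and~\eqref{deriv} follows.

In particular $\chi$ has a limit at infinity, shared by all the $\phi_l$. Delete from the stationary process the calls transferred before $-x$. The expectation of $z_1^{\xi_i(0)}z_2^{\xi_j(-\tau)}$ becomes an average of $\phi_l(x-y)$, for a law of $(y,l)$ that does not depend on $x$. Letting $x\to\infty$ identifies the limit, by monotone convergence for $z_1=z_2=z_0$ and then by dominated convergence.

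Finally, take $z_2=1$. Then $\sum_n\P(\zeta_i^l(x)>n)z_1^n=(\phi_l(x)-1)/(z_1-1)$, and~\eqref{tails} follows from~\eqref{deriv} and Cauchy's inequality on $|z_1|=z_0$.
\end{proof}

The functions $\Lambda_i$ are thus finite on $\R$. Let $\mathcal A$ be the $\sigma$-field of the times and types of the stationary transfers. Given $\mathcal A$, $\xi_i(0)$ is a sum of independent Bernoulli variables. With positive probability one of them is non-degenerate, because $0<\bar G_i<1$ on some interval. In particular the law of $\xi_i$ charges two consecutive integers, and $\bar r_i>r_i$.

Put $\Delta_{ij}(\tau)=\tau\wedge1$ if $i=j$, and $\Delta_{ij}(\tau)=1$ otherwise.

\begin{proposition}\label{pr:decor}
For $\theta_1,\ldots,\theta_d$ in a fixed bounded subset of $\R_+$, and $\tau\geq0$,
\[
\log\E\, e^{(\theta_i\xi_i(0)+\theta_j\xi_j(-\tau))/2}\leq\frac{\Lambda_i(\theta_i)+\Lambda_j(\theta_j)}2-c'\theta_i^2\Delta_{ij}(\tau).
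\]
\end{proposition}
\begin{proof}
If $i\neq j$, the two variables are independent given $\mathcal A$. By the Cauchy--Schwarz inequality, the square of the expectation is at most
\[
\Big(e^{\Lambda_i(\theta_i)}-\E\,\mathrm{Var}\big(e^{\theta_i\xi_i(0)/2}\,\big|\,\mathcal A\big)\Big)e^{\Lambda_j(\theta_j)}.
\]
The conditional variance is at least $\theta_i^2\,\mathrm{Var}(\xi_i(0)\,|\,\mathcal A)/4$, which settles this case.

If $i=j$, let $D(\tau)=\P(\xi_i(0)\neq\xi_i(\tau))$. The expectation equals
\[
e^{\Lambda_i(\theta_i)}-\tfrac12\E\big(e^{\theta_i\xi_i(0)/2}-e^{\theta_i\xi_i(\tau)/2}\big)^2\leq e^{\Lambda_i(\theta_i)}-\theta_i^2D(\tau)/8.
\]
With probability tending to $1$ as $\tau\to\infty$, $\xi_i(\tau)$ coincides with its part due to calls transferred after $0$. That part is independent of $\xi_i(0)$ given $\mathcal A$. Hence
\[
\liminf_{\tau\to\infty}D(\tau)\geq1-\E\max_n\P(\xi_i(0)=n\,|\,\mathcal A)>0,
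\]
and $D\geq c'$ on some $[\tau_0,\infty)$. By stationarity $D$ is subadditive, so $D(\tau)\geq c'/\lceil\tau_0/\tau\rceil$ for $\tau>0$. This is at least a constant multiple of $\tau\wedge1$.
\end{proof}

\subsection{A System with Partial Blocking}
Let $Q^k$ be the process in which the first $k$ transfers take place as in the network, and all other calls enter service as soon as they are ready:
\[
Q_i^k(t)=\sum_{n\leq k}\ind{i_n=i,\ a_n\leq t<t_n+T_n}+\sum_{(a,l)\in\cP_k}\zeta_i^l(t-a).
\]
The $N$ copies of $\zeta$ in the last sum are independent of each other and of the network. Suppose that $H(t)=0$. By~\eqref{YQ}, $Q^k(t)=Q(t)$ as soon as all the times in $\cP_k$ exceed $t$, which holds for $k$ large enough.

\begin{proposition}\label{pr:swap}
Fix $u_0$. Let $0\leq u\leq u_0$, and let $\varphi$ satisfy $|\varphi(q+1)-\varphi(q)|\leq\min(1,e^{u(q-C_i)})$ for all integers $q\geq0$. If $H(t)=0$, then
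\[
\big|\E\varphi(Q_i(t))-\E\varphi(Q_i^0(t))\big|\leq c\int_0^t\kappa(t-s)\,\E\Big[\sum_{k:\,a_k\leq s<t_k}\Gamma_{k-1}\Big]\diff s,
\]
where $\Gamma_k=\min\big(1,\E[e^{u(Q_i^k(t)-C_i)}\,|\,\cG_k]\big)$. Moreover $\E\varphi(Q^0_i(t))\to\E\varphi(\Sigma_i)$ as $t\to\infty$.
\end{proposition}
\begin{proof}
We compare $Q_i^{k-1}(t)$ and $Q_i^k(t)$ given $\cG_{k-1}$, with $l=i_k$. If $a_k>t$, they have the same conditional law. Otherwise write $Q_i^{k-1}(t)=X+\zeta_i^l(t-a_k)$, where the two terms are conditionally independent. Then $Q_i^k(t)$ has the conditional law of $X+\zeta_i^l((t-t_k)^+)$. For $t_k\leq t$ this is the renewal property. For $t_k>t$ it holds because the blocked call contributes $\ind{l=i}=\zeta_i^l(0)$.

Summation by parts and~\eqref{tails}, with $z_0=2e^{u_0}$, bound the difference of the conditional expectations of $\varphi$ by
\[
c\int_{a_k}^{t_k}\kappa(t-s)\diff s\ \sum_{n\geq0}z_0^{-n}\,\E\big[\min(1,e^{u(X+n-C_i)})\,\big|\,\cG_{k-1}\big].
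\]
As $X\leq Q_i^{k-1}(t)$, the series is at most $2\Gamma_{k-1}$. We now sum over $k$. The variables $\E[\varphi(Q_i^k(t))\,|\,\cG_k]$ are bounded uniformly in $k$ and eventually equal $\varphi(Q_i(t))$, so the inequality follows. The last assertion comes from the convergence and the moment bounds of Proposition~\ref{pr:reg}.
\end{proof}

\section{Asymptotic Study of the Blocking Phenomenon}\label{sec:asym}
\subsection{The Critical Window}
The memory of the initial state is measured by the non-increasing function
\[
\bar H(t)=H(t/2)+\Big(N+\sum_iC_i\Big)(1+t)^{-\delta}.
\]

\begin{theorem}[Concentration]\label{th:conc}
Under Condition~\eqref{tail}, there is a constant $c$ such that, for all capacities and initial states, all $i$, $t\geq0$ and $0\leq x\leq\sqrt N$,
\[
\P\Big(|Y_i(t)-Z_i(t)+\gamma_i|>c\big(\gamma^-+\bar H(t)+x\sqrt N\big)\Big)\leq ce^{-x^2}.
\]
The same bound holds for the supremum of $|Y_i-Z_i+\gamma_i|$ over $[t,t+1]$, with $cNe^{-x^2}$ on the right-hand side.
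\end{theorem}
\begin{proof}
We have $\rho*H(t)\leq c\bar H(t)$. By Jensen's inequality and Proposition~\ref{pr:noise}, for $u$ in a fixed bounded subset of $\R_+$,
\begin{equation}\label{avg}
\E\, e^{u\,\rho*M(t)}\leq2e^{cNu^2}.
\end{equation}
The first claim follows from Corollary~\ref{cor:path} and Markov's inequality with $u=x/\sqrt N$.

For the second claim, cut $(t,t+1]$ into $N$ cells of length $1/N$ and apply the first claim at their endpoints. Let $X$ be the number of indices $k$ such that $t_k+S_k$ or $t_k+T_k$ lies in a given cell. On this cell $Q_i$ varies by at most $H(t)+2X$. Given $\cG_{k-1}$, the index $k$ is counted with probability at most $c\kappa(t+1-t_k)/N$. As in the proof of Proposition~\ref{pr:noise},
\[
\big(\E e^{X/2}\big)^2\leq\E\exp\Big(\frac cN\sum_k\kappa(t+1-t_k)\Big)\leq c.
\]
Hence $\P(X>2x\sqrt N)\leq ce^{-x^2}$, and a union bound over the cells ends the proof.
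\end{proof}

\begin{theorem}[Staffing Rule]\label{th:staff}
Assume Condition~\eqref{tail}, and let $N\to\infty$ with arbitrary capacities and initial states. Then $\P^*(Y(t)>0)\to0$ if and only if $\beta\to+\infty$.
\end{theorem}
\begin{proof}
If $Y_i>0$, then $Y_i-Z_i+\gamma_i>\beta\sqrt N$. So Theorem~\ref{th:conc} shows that the condition is sufficient.

Suppose that $\beta$ has a fixed upper bound along a subsequence, and let $i$ satisfy $\gamma_i=\gamma$. Jensen's inequality and the central limit theorem give $\E(\Sigma_i-C_i)^+\geq c'(\gamma^-+\sqrt N)$ for large $N$. Proposition~\ref{pr:swap}, with $u=0$ and $\varphi(q)=(q-C_i)^+$, gives $\E(\Sigma_i-C_i)^+\leq c\,\E^*[Y(t)]$. Corollary~\ref{cor:path} and~\eqref{avg} give $\E^*[Y(t)^2]\leq c(\gamma^-+\sqrt N)^2$. By the Cauchy--Schwarz inequality, $\P^*(Y(t)>0)$ is bounded away from $0$ along the subsequence.
\end{proof}

\subsection{The Underloaded Regime}
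Fix $r_i'\in(r_i,\bar r_i)$ for each $i$. Until the end of the proof of Theorem~\ref{th:sharp}, we assume that
\begin{equation}\label{under}
\beta\geq\beta_0\quad\text{and}\quad C_i\leq r_i'N,\quad1\leq i\leq d,
\end{equation}
where $\beta_0$ is a sufficiently large constant. Since $\beta\leq c\sqrt N$, this forces $N$ to be large.

Define $\vartheta_i>0$ by $\Lambda_i'(\vartheta_i)=C_i/N$, and let
\[
I=\min_iI_i(C_i/N),\qquad\theta=\beta/\sqrt N.
\]
Let $\theta_i\in(0,\vartheta_i]$ solve $\theta_i\Lambda_i'(\theta_i)-\Lambda_i(\theta_i)=I$. These parameters stay in a fixed compact set, on which $\Lambda_i''\asymp1$. Consequently
\begin{equation}\label{scales}
NI\asymp\beta^2=N\theta^2=\theta\gamma,\qquad\theta_i\asymp\theta,\qquad N\Lambda_i(\theta_i)-\theta_iC_i\leq-NI.
\end{equation}

The recent amount of blocking is measured by
\[
J(t)=\theta\,\kappa*Y(t).
\]
For pools $i,j$ and a lag $\tau\geq0$, let $\Omega_{t,\tau}=\{J(t)\leq1,\ J(t-\tau)\leq1\}$ and
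\[
\cE_k=\E\Big[\exp\tfrac12\big(\theta_i(Q_i^k(t)-C_i)+\theta_j(Q_j^k(t-\tau)-C_j)\big)\,\Big|\,\cG_k\Big].
\]
The next result says that, on $\Omega_{t,\tau}$, the Chernoff bounds for independent operators remain valid.

\begin{proposition}\label{pr:mart}
For each $\tau\geq0$, with $\nu$ ranging over the $(\cG_k)$-stopping times,
\[
\limsup_{t\to\infty}\ \sup_\nu\ \E\big[\cE_\nu;\ \Omega_{t,\tau},\ \nu<\infty\big]\leq c\,e^{-NI-c'\beta^2\Delta_{ij}(\tau)}.
\]
In particular,
\begin{equation}\label{two}
\E^*\Big[e^{(\theta_i(Q_i(t)-C_i)+\theta_j(Q_j(t-\tau)-C_j))/2};\ \Omega_{t,\tau}\Big]\leq c\,e^{-NI-c'\beta^2\Delta_{ij}(\tau)}.
\end{equation}
\end{proposition}
\begin{proof}
Take $z_1=e^{\theta_i/2}$ and $z_2=e^{\theta_j/2}$ in Proposition~\ref{pr:reg}, and put $s=t-\tau$. The variable $\cE_k$ is the product of a constant, of one factor for each of the first $k$ calls, and of the factors $\phi_l(t-a)$, $(a,l)\in\cP_k$. With $l=i_k$, the identity $\phi_l=\pi_l\chi$ gives
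\[
\frac{\E[\cE_k\,|\,\cG_{k-1}]}{\cE_{k-1}}
=\frac{\phi_l(t-t_k)}{\phi_l(t-a_k)}\,z_1^{\ind{l=i,\,a_k\leq t<t_k}}z_2^{\ind{l=j,\,a_k\leq s<t_k}}
=\frac{\phi^\circ_l(t-t_k)}{\phi^\circ_l(t-a_k)}.
\]
Therefore
\[
\cE_k\prod_{n\leq k}\frac{\phi^\circ_{i_n}(t-a_n)}{\phi^\circ_{i_n}(t-t_n)}
\]
is a positive martingale. We have $\phi_l^\circ\geq1/(z_1z_2)$. By~\eqref{deriv} and~\eqref{YQ}, the logarithm of the product over $n$ is at most, in absolute value,
\[
c\theta\sum_n\int_{a_n}^{t_n}\big(\kappa(t-u)+\kappa(s-u)\big)\diff u=c\big(J(t)+J(s)\big).
\]
Optional stopping yields $\E[\cE_\nu;\Omega_{t,\tau},\nu<\infty]\leq c\,\cE_0$. By Proposition~\ref{pr:reg}, as $t\to\infty$,
\[
\cE_0\longrightarrow e^{-(\theta_iC_i+\theta_jC_j)/2}\Big(\E\, e^{(\theta_i\xi_i(0)+\theta_j\xi_j(-\tau))/2}\Big)^N,
\]
and Proposition~\ref{pr:decor} and~\eqref{scales} give the bound. For~\eqref{two}, let $\nu$ be the first $k$ such that all the times in $\cP_k$ exceed $t$.
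\end{proof}

We now show that sustained blocking is much rarer than blocking.

\begin{proposition}\label{pr:J}
One has $\P^*(J(t)>1)\leq ce^{-NI-c'\beta}$ and, for all $\tau\geq0$,
\[
\E^*\big[\theta Y(t-\tau);\ \Omega_{t,\tau}^c\big]\leq ce^{-NI-c'\beta}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: $J$ returns to small values.} By Corollary~\ref{cor:path}, Jensen's inequality and $\kappa*\rho\leq c\kappa$,
\[
J\leq c\theta\,\kappa*(c_0M-\gamma)^++c\theta\,\kappa*H.
\]
The last term is deterministic and tends to $0$ as $t\to\infty$. Let $L=\lceil\beta^{3/\delta}\rceil$. For large $t$ we get $J\leq J_1+J_2+J_3+1/8$, with
\begin{align*}
J_1(t)&=c\theta\int_0^L\kappa(x)\big(c_0M_{[0,L)}(t-x)-\gamma/2\big)^+\diff x,\\
J_2(t)&=c\theta\int_0^L\kappa(x)\big(c_0M_{[L,\infty)}(t-x)-\gamma/2\big)^+\diff x,\\
J_3(t)&=c\theta\int_L^\infty\kappa(x)M(t-x)\diff x.
\end{align*}
We use Proposition~\ref{pr:noise}, \eqref{scales} and the inequality $\theta y^+\leq e^{\eta\theta y}/\eta$.
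\begin{itemize}
\item A small constant $\eta$ gives $\P(J_1(t)>1/8\,|\,\cF_{t-2L})\leq ce^{-c'\beta^2}$. Note that $J_1(t)$ is $\cF_t$-measurable.
\item Any $\eta\geq1$ gives $\P(J_2(t)>1/8)\leq c\exp(c_\eta\beta^2/L-\eta\beta^2/2)$, with $c_\eta$ depending on $\eta$. This is at most $ce^{-\eta\beta^2/4}$ if $\beta_0$ is large enough.
\item $J_3(t)$ is at most $c\beta^{-3}$ times an average of values of $\theta M$. By Jensen's inequality, $\P(J_3(t)>1/8)\leq2\exp(c\beta^2-c'\beta^3)$.
\end{itemize}
Apply these bounds at the $n$ times $t,t-2L,\ldots,t-2(n-1)L$, conditioning successively for $J_1$. With $R=2nL$,
\[
\P^*\Big(\min_{[t-R,t]}J>\tfrac12\Big)\leq\big(ce^{-c'\beta^2}\big)^n+cne^{-\eta\beta^2/4}+2ne^{c\beta^2-c'\beta^3}.
\]
As $NI\leq c\beta^2$, we can fix $n$ and $\eta$, and then $\beta_0$, so that this is at most $e^{-NI-\beta}$.

\emph{Step 2: $J$ rarely climbs from $1/2$ to $1$.} Let $y(s)=\theta Y(s)\ind{J(s)\leq1}$. The function $J$ is Lipschitz, and $J'\leq\theta Y$ because $\kappa$ decreases on $\R_+$. If $J(t)>1$ and $\min_{[t-R,t]}J\leq1/2$, it follows that $\int_{t-R}^ty\geq1/2$. One of two events then occurs:
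\begin{enumerate}
\item[(a)] $\int_{t-R}^ty(s)\ind{y(s)>\beta}\diff s\geq1/4$;
\item[(b)] the set $\{s\in[t-R,t]:y(s)>0\}$ has measure at least $1/(4\beta)$.
\end{enumerate}
Relation~\eqref{two} with $i=j$ and $\tau=0$ gives
\[
\E^*\big[e^{\theta_iY_i(t)};\ Y_i(t)>0,\ J(t)\leq1\big]\leq ce^{-NI}.
\]
Since $\theta Y\leq c\max_i\theta_iY_i$, we get $\E^*[y(t);y(t)>\beta]\leq ce^{-NI-c'\beta}$.

In case~(b), the pairs of points of the set at distance at least $1/(16\beta)$ have measure at least $1/(32\beta^2)$. For $\tau\geq1/(16\beta)$, summing~\eqref{two} over $i,j$ gives
\[
\P^*\big(y(t)>0,\ y(t-\tau)>0\big)\leq ce^{-NI-c'\beta}.
\]
By Markov's inequality, the union of (a) and (b) has $\P^*$-probability at most $c(R+R^2\beta^2)e^{-NI-c'\beta}$. As $R$ is polynomial in $\beta$, the first claim is proved.

\emph{Step 3.} We have $\theta Y\leq\beta^3+e^{\theta Y-\beta^3}$, and $\E^*[e^{\theta Y(t)}]\leq2e^{c\beta^2}$ by Corollary~\ref{cor:path} and~\eqref{avg}. The second quantity of the statement is thus at most $2\beta^3\P^*(J(t)>1)+2e^{c\beta^2-\beta^3}$, which gives the second claim.
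\end{proof}

\begin{proposition}\label{pr:test}
If $|\varphi(q+1)-\varphi(q)|\leq\ind{q\geq C_i-1/\theta}$ for all $q\geq0$, then
\[
\limsup_{t\to\infty}\big|\E\varphi(Q_i(t))-\E\varphi(\Sigma_i)\big|\leq\frac{c\,e^{-NI}}{\theta\beta^2}.
\]
\end{proposition}
\begin{proof}
Since $\theta_i\leq c\theta$, Proposition~\ref{pr:swap} applies to a constant multiple of $\varphi$, with $u=\theta_i/2$. Fix $\tau\geq0$, let $s=t-\tau$, and take $t$ so large that $H(s)=0$.

For a pool $j$ and $n\geq0$, let $\nu(j,n)+1$ be the index of the $(n+1)$th transfer to pool $j$ after time $s$. Then $\nu(j,n)$ is a stopping time, because $(i_k,t_k)$ is $\cG_{k-1}$-measurable. The indices $k$ with $a_k\leq s<t_k$ are exactly the $\nu(j,n)+1$ with $n<Y_j(s)$.

On $\{Y_j(s)>n\}$, the first $\nu(j,n)$ transfers include the $C_j$ calls in service in pool $j$ at time $s$, and $n$ calls blocked by this pool at time $s$. Hence $Q_j^{\nu(j,n)}(s)\geq C_j+n$, and
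\[
\Gamma_{\nu(j,n)}\leq e^{-\theta_jn/2}\,\cE_{\nu(j,n)}.
\]
On $\Omega_{t,\tau}$ we use this bound, Proposition~\ref{pr:mart} and $\sum_ne^{-\theta_jn/2}\leq c/\theta$. On the complement we use $\Gamma_k\leq1$ and Proposition~\ref{pr:J}. This gives
\[
\E^*\Big[\sum_{k:\,a_k\leq t-\tau<t_k}\Gamma_{k-1}\Big]\leq\frac c\theta\,e^{-NI}\Big(e^{-c'\beta^2(\tau\wedge1)}+e^{-c'\beta}\Big).
\]
The integral of the last factor against $\kappa(\tau)\diff\tau$ is at most $c/\beta^2$.
\end{proof}

\begin{theorem}[Blocking Probability]\label{th:sharp}
Assume Condition~\eqref{tail} and fix $r_i'\in(r_i,\bar r_i)$. Let
\[
\Pi=\sum_i\P(\Sigma_i>C_i),\qquad\Pi'=\sum_i\E(\Sigma_i-C_i)^+,\qquad\eps=\min\Big(\frac1{\sqrt\beta},\frac{\sqrt N}{\beta^2}\Big).
\]
There are constants $\beta_0$ and $c$ such that, under Condition~\eqref{under}, for every initial state, every pool $i$ and every integer $n\geq0$,
\begin{align}
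\limsup_{t\to\infty}\big|\P(Y(t)>0)-\Pi\big|&\leq c\,\eps\,\Pi,\label{S1}\\
\limsup_{t\to\infty}\big|\P(Y_i(t)>n)-\P(\Sigma_i>C_i+n)\big|&\leq c\,\eps\,\Pi,\label{S2}\\
\limsup_{t\to\infty}\big|\E Y(t)-\Pi'\big|&\leq c\,\Pi'/\beta.\label{S3}
\end{align}
Furthermore, uniformly under~\eqref{under} as $\beta\to\infty$,
\begin{equation}\label{BRao}
\P(\Sigma_i>C_i)\sim\frac{e^{-NI_i(C_i/N)}}{(e^{\vartheta_i}-1)\sqrt{2\pi N\Lambda_i''(\vartheta_i)}}.
\end{equation}
\end{theorem}
\begin{proof}
We start with the classical computation of Bahadur and Rao~\cite{BRao}. The laws of $\xi_i$ tilted by $e^{u\xi_i}$, for $u$ in a compact set, have bounded third moments and give masses bounded below to two consecutive integers. The local limit theorem~\cite[Chapter~VII]{Petrov} therefore holds uniformly for them: the point masses of an $N$-fold sum differ from the corresponding Gaussian density by $o(N^{-1/2})$. The tilt $u=\vartheta_i$ gives, uniformly in $q$,
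\[
\P(\Sigma_i=C_i+q)=\frac{e^{-NI_i(C_i/N)-\vartheta_iq}}{\sqrt{2\pi N\Lambda_i''(\vartheta_i)}}\Big(e^{-q^2/(2N\Lambda_i''(\vartheta_i))}+o(1)\Big).
\]
As $\vartheta_i\sqrt N\geq c'\beta$, summation over $q\geq1$ proves~\eqref{BRao}. For a pool attaining the minimum $I$ we have $\vartheta_i=\theta_i\asymp\theta$, so the same formula gives
\begin{equation}\label{lower}
\Pi\geq c'e^{-NI}/\beta,\qquad\Pi'\geq c'e^{-NI}/(\theta\beta).
\end{equation}
For every pool, the tilt $u=\theta_i$ and~\eqref{scales} give
\begin{equation}\label{point}
\P(\Sigma_i=q)\leq ce^{-NI}/\sqrt N,\qquad q\geq C_i-1/\theta.
\end{equation}

Relation~\eqref{S3} follows from~\eqref{lower} and Proposition~\ref{pr:test} with $\varphi(q)=(q-C_i)^+$.

For~\eqref{S2}, take an integer $h$ with $1\leq h\leq1+1/\theta$. The functions
\[
\varphi_\pm(q)=\frac1h\sum_{m=0}^{h-1}\ind{q>C_i+n\mp m}
\]
satisfy $\varphi_-(q)\leq\ind{q>C_i+n}\leq\varphi_+(q)$. They differ at no more than $2(h-1)$ points, all covered by~\eqref{point}. Proposition~\ref{pr:test} applies to $h\varphi_\pm$, so the left-hand side of~\eqref{S2} is at most
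\[
ce^{-NI}\Big(\frac1{h\theta\beta^2}+\frac{h-1}{\sqrt N}\Big)\leq c\,\Pi\Big(\frac1{h\theta\beta}+(h-1)\theta\Big).
\]
The choices $h=\lceil1/(\theta\sqrt\beta)\rceil$ and $h=1$ give the two terms of $\eps$.

Finally, for $i\neq j$, \eqref{two} with $\tau=0$ and Proposition~\ref{pr:J} show that
\[
\P^*(Y_i(t)>0,\ Y_j(t)>0)\leq ce^{-NI-c'\beta}\leq c\,\eps\,\Pi.
\]
Relation~\eqref{S1} then follows from~\eqref{S2} and Bonferroni's inequalities.
\end{proof}

The next theorem replaces the bounded time intervals of~\cite{BR} with a horizon that is exact on the exponential scale.

\begin{theorem}[Time without Blocking]\label{th:time}
Assume Condition~\eqref{tail} and $C_i/N\to r_i'\in(r_i,\bar r_i)$ for all $i$, and let $I_*=\min_iI_i(r_i')$. There are $\eta>0$ and $s_0$ with the following property. If $s_1\geq s_0$ is fixed and the initial states satisfy $H(s_1/2)\leq\eta N$ and $H(N)=0$, then $\tau_N=\inf\{t\geq s_1:Y(t)>0\}$ satisfies
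\[
\lim_{N\to\infty}\frac1N\log\tau_N=I_*\quad\text{in probability.}
\]
\end{theorem}
\begin{proof}
For $\eta$ small and $s_0$ large, Theorem~\ref{th:conc} with $x=\eta\sqrt N$ gives $\P(\tau_N\leq3N)\to0$. By~\eqref{count}, $\E K(s_1)=O(N)$. By~\eqref{tail}, all the searches and services begun by time $s_1$ therefore end before $2N$, with probability tending to $1$.

Condition on $\cF_{s_1}$, on the event where this holds and $Y(s_1)=0$. From $s_1$ until the first time some $Q_i$ exceeds $C_i$, transfers are immediate. So we may replace $Q$ with $\tilde Q=H'+Q^{K(s_1)}$ in the definition of $\tau_N$. For $t\geq2N$, $\tilde Q(t)$ is a sum of $N$ independent processes $\zeta^l(t-a)$ with $a\leq2N$. Let $\eps\in(0,I_*)$.

\emph{Lower bound.} The supremum of $\zeta_i^l$ over $[x,x+1/N]$ is at most $\zeta_i^l(x)$ plus the number of renewals in this interval. That number has bounded exponential moments. It is non-zero with probability $O(1/N)$, since~\eqref{tail} makes the renewal density bounded. By the Cauchy--Schwarz inequality and Proposition~\ref{pr:reg}, for each $u>0$,
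\[
\E\exp\Big(u\sup_{[x,x+1/N]}\zeta_i^l\Big)\leq e^{\Lambda_i(u)}+o(1),\qquad\text{uniformly in }x\geq N.
\]
By Chernoff's bound, for $t\geq3N$, the probability that some $\tilde Q_i$ exceeds $C_i$ on $[t,t+1/N]$ is at most $e^{-N(I_*-o(1))}$. A union bound gives $\P(\tau_N\leq e^{N(I_*-\eps)})\to0$.

\emph{Upper bound.} Let $i$ attain $I_*$, and put $u_n=2nN$ for $n\geq1$. Call $n$ good if each operator makes a transfer in $(u_n,u_n+N]$. For one operator this fails with probability at most $c\sum_{j\geq N}\bar F(j)=O(N^{-1-2\delta})$. So $n$ is good with probability $1-o(1)$, uniformly in $n$.

Let $\mathcal H_n$ be generated by the transfers up to $u_n$, their service times, and the time and type of each operator's next transfer. Whether $n$ is good is determined by $\mathcal H_n$. If it is, then, given $\mathcal H_n$, $\tilde Q_i(u_{n+1})$ dominates a sum of $N$ independent variables $\zeta_i^l(x)$ with $x\geq N$. By Proposition~\ref{pr:reg}, the log-Laplace transform of such a sum, divided by $N$, converges to $\Lambda_i$, uniformly in the pairs $(x,l)$. This limit is finite and differentiable, so the G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{DZ} gives a large deviation principle with rate function $I_i$. As $I_i$ is continuous at $r_i'$, for large $N$,
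\[
\P\big(\tilde Q_i(u_{n+1})>C_i\,\big|\,\mathcal H_n\big)\geq e^{-N(I_*+\eps)}\quad\text{if $n$ is good.}
\]
By Markov's inequality, at least half of the first $m=\lceil e^{N(I_*+2\eps)}\rceil$ indices are good with probability $1-o(1)$. Hence
\[
\P(\tau_N>u_{m+1})\leq o(1)+\big(1-e^{-N(I_*+\eps)}\big)^{m/2}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{One Pool and the Overloaded Regime}
Let $d=1$, and drop the index from $C$, $g$, $Z$, $\xi$ and $\Lambda$. The time $t_k$ is now the later of the earliest ready time and the earliest free time, and these two times are replaced with $t_k+S_k$ and $t_k+T_k$. The construction is thus symmetric in the two levels. This is a form of the duality between customers and holes of Gordon and Newell~\cite{GN}, and it has the following immediate consequence.

\begin{corollary}\label{cor:dual}
If $d=1$, Theorems~\ref{th:conc}--\ref{th:time} remain true when $(N,f,Y)$ and $(C,g,Z)$ are exchanged in their hypotheses, their conclusions and the definitions they use. In particular, $r_1$ becomes $1/r_1$ and $\gamma$ becomes $N-C/r_1$.
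\end{corollary}

We end with the exponential model. From any of its states, the remaining durations are independent and have uniformly exponential tails. The hypotheses on $H$ in Theorem~\ref{th:time} and in its mirror image therefore hold with probability tending to $1$, for a time $s_1$ that does not depend on the state.

Let $C/N\to r>0$. Theorem~\ref{th:conc} and its mirror image show that, with probability tending to $1$, from a fixed time until time $e^{c'N}$, $Z$ stays positive if $r>r_c$ and $Y$ stays positive if $r<r_c$. They also give the long-run values $r-r_c$ of $Z/N$ and $1-r/r_c$ of $Y/N$. The indicator functions in the evolution equations of~\cite{BR} are constant on this period, and the differential equations of Theorems~1 and~2 of~\cite{BR} follow. At equilibrium one gets the following formulas.

\begin{corollary}\label{cor:exp}
Consider the exponential model at equilibrium, with $N\to\infty$ and $C/N$ in a compact subset of $(0,\infty)$. Let $\bar\mu=(1-p)\mu_{01}+p\mu_{11}$.
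\begin{enumerate}
\item If $(C-r_cN)/\sqrt N\to+\infty$, then
\[
\P(Y>0)\sim\frac{e^{N\Lambda(\vartheta)-\vartheta C}}{(e^\vartheta-1)\sqrt{2\pi N\Lambda''(\vartheta)}},
\]
where $\Lambda'(\vartheta)=C/N$ and
\[
e^{\Lambda(u)}={}_1F_1\Big(\frac{\mu_{11}}{\mu_{02}};\ \frac{\bar\mu}{\mu_{02}};\ \frac{p\mu_{01}}{\mu_{02}}(e^u-1)\Big).
\]
\item If $(C-r_cN)/\sqrt N\to-\infty$, then, with $w=C/(r_cN)$,
\[
\P(Z>0)\sim\frac w{1-w}\,\frac{e^{-N(w-1-\log w)}}{\sqrt{2\pi N}}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{th:sharp} and its mirror image apply to the stationary process, by conditioning on the remaining durations at time $0$ and using Fatou's lemma. Both essential suprema are infinite. It remains to compute the two infinite-server laws.

The Laplace transforms of the search duration and of its renewal density are
\[
\hat f(s)=\frac{p\mu_{01}(\mu_{11}+s)}{(\mu_{01}+s)(p\mu_{11}+s)},\qquad
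\frac{\hat f(s)}{1-\hat f(s)}=\frac{p\mu_{01}(\mu_{11}+s)}{s(\bar\mu+s)},
\]
and $\lambda=p\mu_{01}\mu_{11}/\bar\mu$. As in Tak\'acs~\cite{Takacs}, we count the sets of $k$ calls in service at time $0$, by integrating over the age of the youngest call and over the $k-1$ gaps. For $k\geq1$ this gives
\[
\E\binom\xi k=\frac\lambda{k\mu_{02}}\prod_{j=1}^{k-1}\frac{\hat f(j\mu_{02})}{1-\hat f(j\mu_{02})}
=\frac1{k!}\Big(\frac{p\mu_{01}}{\mu_{02}}\Big)^k\prod_{j=0}^{k-1}\frac{\mu_{11}+j\mu_{02}}{\bar\mu+j\mu_{02}}.
\]
Multiplying by $(e^u-1)^k$ and summing yields the formula for $\Lambda$. The first assertion is then~\eqref{S1} combined with~\eqref{BRao}.

After the exchange of levels, $\xi$ is the size of an $M/GI/\infty$ queue, so it is Poisson with mean $\mu_{02}/\lambda=1/r_c$. A sum of $C$ copies is compared with $N$. The tilt satisfies $e^\vartheta=1/w$, the tilted sum has variance $N$, and the exponent is $N(w-1-\log w)$. This proves the second assertion.
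\end{proof}

\end{document}
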